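\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\rme}{{\rm e}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{How many Stein paradoxes can one prior remove?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariant analysis keeps the same prior when the measurand changes. In the Stein problem, a hierarchical prior corrects the posterior of the mean power of $m$ signals. We ask for how many reference vectors one prior can do the same for the mean squared deviation from the reference. The noise is standard Gaussian, signals and references have mean power at most one, and the origin is always a reference. For the least favourable list of $N$ further references, the smallest worst-case mean error of a posterior draw is of order $\min\{1,\sqrt{\log(\rme+N/\sqrt m)/m}\}$, and explicit proper priors attain this order. When $\log m\ll\log N\ll m$, the error is asymptotic to $\sqrt{8\log N/m}$. For an arbitrary set of references, we find the error up to a factor $O(\log^2 m)$ and prove that uniformly consistent priors exist if and only if the Gaussian width of the set is $o(m)$.
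\end{abstract}

\section{Introduction}
The posterior distribution reported by a laboratory may be used by others to evaluate quantities that the laboratory did not evaluate. They do so by a change of variables, so all their answers rest on one prior. \citet{Mana:2015} argue that this covariance, together with propriety, is necessary to assess the model uncertainty. Reference priors, which are tailored to the measurand [\citealp{Bernardo:1979}], give it up in order to avoid paradoxes.

The best known of these paradoxes is due to \citet{Stein:1959}. If $m$ amplitudes $\mu_i$ are measured with standard Gaussian errors, the uniform prior overestimates the mean power $\theta^2=\sum_i\mu_i^2/m$ by two, however large $m$ is. Mana and Palmisano remove the discrepancy by averaging over models in which the $\mu_i$ are normal with unknown common mean and variance. They conclude that covariance need not be sacrificed.

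However, a shift of the zeros of the $m$ instruments by a vector $c$ is only a reparameterization, and it preserves the information metric. In the new coordinates the mean power is $\theta_c^2=\sum_i(\mu_i-c_i)^2/m$. This is also the measurand when a spectrum, or the form of an artefact, is compared with a reference $c$. There is a Stein paradox for every $c$, and a covariant analysis must face with one prior all those that are of interest. This paper determines how far that is possible.

\citet{Berger:2015} search for priors suited to several measurands at once; for normal means they consider the single $\mu_i$ and the norm of $\mu$. \citet{Bickel:2003} show that, in nonparametric problems, a rate-optimal estimator cannot be plugged efficiently into all linear functionals, though this can be done for suitably small classes. \citet{Ritov:2014} draw the consequences for Bayesian inference and examine the norm of a vector of means. They observe that priors serving a global loss and a small set of parameters exist in principle, but that a general method of constructing them is lacking. Generic priors that attain the minimax rate for a given loss are studied by \citet{Hoffmann:2015}. We know of no earlier result that determines how the accuracy of the best posterior depends on the number, or on the geometry, of the measurands $\theta_c^2$.

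We assume that signals and references have mean power at most one and that the origin is among the references. The prior may depend on the set of references, but not on which of them is queried. Accuracy is measured by the mean absolute error of a posterior draw, in the worst case over signals and references. A prior tailored to one measurand has an error of order $m^{-1/2}$. For the least favourable list of $N$ references, we prove that the best single prior has an error of order
\begin{equation}\label{rate}
 \min\left\{1,\ \sqrt{\frac{\log(\rme+N/\sqrt m)}{m}}\right\}.
\end{equation}
Thus covariance costs only a constant factor up to $N$ of order $\sqrt m$, and no further. Consistency can be guaranteed exactly as long as $\log N=o(m)$. The lower bounds apply to any rule that assigns a distribution of $\mu$ to the data, whether or not it is Bayesian.

For $N\ge\sqrt m$, the rate (\ref{rate}) is familiar from convex aggregation [\citealp{Tsybakov:2003}]. The link is that a rule which is accurate for a list of references must estimate well any signal in their convex hull. The main difficulty here is the converse. A true posterior must get the power right at every signal, including those far from the hull, which cannot themselves be estimated consistently.

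Section \ref{background} fixes the notation. Sections \ref{hier} and \ref{fixed} construct two priors: an explicit one, which gives the order (\ref{rate}), and one obtained from a minimax inequality, which gives the exact constant when $\log m\ll\log N\ll m$. Section \ref{analyses} proves the lower bounds. It treats finite lists first, then arbitrary sets. It ends by showing that, for even $m$, one reference suffices to defeat every exchangeable prior, including that of Mana and Palmisano.

\section{Background}\label{background}
The data are $x=\mu+z$, where $\mu\in\R^m$ and $z$ is standard normal. We write $|\cdot|$ for the Euclidean norm, $\varphi_v$ for the density of $N(0,vI)$, and $P_F$ for the orthogonal projection on a subspace $F$. The letters $a$ and $A$ denote positive absolute constants, which may change from line to line. It is convenient to work with
\[
 Q_c(\mu)=|\mu-c|^2=m\theta_c^2 .
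\]

A \emph{rule} is a Markov kernel that assigns to $x$ a distribution on $\R^m$, and $\nu$ denotes a draw from it. Posteriors, fiducial distributions, and point estimates are all rules. The error of a rule is
\begin{equation}
 R(\mu,c)=\E_\mu\big|Q_c(\nu)-Q_c(\mu)\big| ,
\end{equation}
where the expectation is over both $x$ and $\nu$. It is small only if the distribution of the measurand concentrates near the true value.

Let $\B=\{\mu:|\mu|\le\sqrt m\}$. A \emph{reference set} is a set $C\subset\B$ that contains the origin. The worst-case error of a rule, and its least value over the posteriors of proper priors $\pi$, are
\begin{equation}
 D=\sup_{\mu\in\B}\,\sup_{c\in C}R(\mu,c),\qquad \Delta(C)=\inf_\pi D .
\end{equation}
The supremum over $c$ is outside the expectation, so each measurand is judged separately and there is no multiple-comparison effect. Indeed, the estimator $|x-c|^2-m$ is unbiased for $Q_c$ and has variance $2m+4|\mu-c|^2$. Its error is $O(\sqrt m)$ for all $\mu,c\in\B$. Any excess of $\Delta(C)$ over this order is the price of deriving all answers from one distribution.

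Let $K$ be the closed convex hull of $C\cup(-C)$. Since
\begin{equation}\label{split}
 Q_c(\nu)-Q_c(\mu)=|\nu|^2-|\mu|^2-2c\cdot(\nu-\mu),
\end{equation}
every rule satisfies
\begin{equation}\label{two}
 \E_\mu\big||\nu|^2-|\mu|^2\big|\le D,\qquad \E_\mu|c\cdot(\nu-\mu)|\le D\qquad(\mu\in\B,\ c\in K).
\end{equation}
If both $c$ and $-c$ are in $C$, the second bound improves to $D/2$. Moreover,
\begin{equation}\label{floor}
 D\ge\sqrt m/4 .
\end{equation}
To see this, take a unit vector $e$ and the signals $\sqrt m\,e$ and $(\sqrt m-1)e$. Their values of $Q_0$ differ by at least $\sqrt m$, and the minimum of their sampling densities has an integral greater than $1/2$. Hence the two errors add up to at least $\sqrt m/2$.

The Gaussian width of a set is $w(C)=\E\sup_{c\in C}|c\cdot z|$. We use two elementary facts. First, $N$ points of $\B$ have width at most $\sqrt{2m\log(2N)}$. Second, for any seminorm and any square matrix $T$,
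\begin{equation}\label{contract}
 \E\|Tz\|\le\|T\|_{\rm op}\,\E\|z\| ,
\end{equation}
because a contraction is a convex combination of orthogonal maps.

\section{Hierarchical prior}\label{hier}
By (\ref{split}), we need a posterior that shrinks the data enough to get the power right, but shrinks little along each of many prescribed directions. Limiting the shrinkage of single components goes back to \citet{Efron:1972}, and exponential prior tails are known to limit it [\citealp{Pericchi:1992}]. Here the directions are arbitrary and may be far more numerous than the dimension.

Let $e_1,\dots,e_n$ be unit vectors and let $\tau_1,\dots,\tau_n\ge1$ be tolerances. For $k\in\mathbb{Z}^n$, put
\[
 b_k=\sum_j k_j\tau_je_j,\qquad p(k)=\sum_j\tau_j^2|k_j| .
\]
The hyper-parameters are $k$ and a scale $t\ge1$. They are independent, and
\begin{equation}\label{prior}
 \pi(k)\propto\rme^{-4p(k)},\qquad \pi(t)=t^{-2},\qquad
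 \mu\,|\,k,t\sim N\Big(t\,b_k,\ \frac{t^2-1}{2}\,I\Big).
\end{equation}
This prior is proper. The same $t$ dilates the centre and inflates the variance. The coupling is chosen so that the score of $t$ measures the Stein discrepancy; see (\ref{score}) below.

\begin{theorem}\label{T1}
Let $H=\sum_j\rme^{-\tau_j^2}$. Under the prior (\ref{prior}), for every $\mu\in\R^m$,
\begin{align}
 \E_\mu|e_j\cdot(\nu-\mu)|&\le 8\tau_j\qquad(j=1,\dots,n),\label{lin}\\
 \E_\mu\big||\nu|^2-|\mu|^2\big|&\le A\big(\sqrt m+|\mu|+H\big).\label{quad}
\end{align}
\end{theorem}

With $n=0$ and the origin moved to $c$, this gives a prior tailored to $Q_c$, whose error is $O(\sqrt m)$ when $\mu,c\in\B$.

\begin{proof}
Put $v=(t^2+1)/2$ and $r=x-tb_k$. The marginal likelihood given $t$ and the overall one are
\[
 Z_t(x)=\sum_k\pi(k)\varphi_v(x-tb_k),\qquad Z(x)=\int_1^\infty Z_t(x)\,t^{-2}\,\rmd t .
\]
Given $t$ and $x$, the posterior probability of $k$ is $\omega(k)\propto\exp[-4p(k)-|r|^2/(2v)]$. Angle brackets denote averages over $\omega$. Furthermore,
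\begin{equation}\label{cond}
 \nu\,|\,k,t,x\sim N\big(x-r/v,\ (1-1/v)I\big).
\end{equation}
The exponential decay of $\pi(k)$ justifies the termwise differentiation and the rearrangements below. The posterior of $\nu$ has all moments, since the prior is proper and the likelihood is Gaussian.

\medskip\noindent\emph{Step 1: the linear measurands.}
Let $y_j=t\tau_j\,e_j\cdot r/v$, and let $k'$ be obtained from $k$ by adding $s=\pm1$ to $k_j$. Since $t^2/(2v)<1$,
\begin{equation}\label{ratio}
 \log\frac{\omega(k')}{\omega(k)}\ \ge\ sy_j-\tau_j^2-4\tau_j^2\big(|k_j+s|-|k_j|\big).
\end{equation}
Thus $\omega(k)\rme^{sy_j}\le\rme^{5\tau_j^2}\omega(k')$. Summing over $k$ and $s$ gives $\langle\rme^{|y_j|}\rangle\le2\rme^{5\tau_j^2}$, so $\langle|y_j|\rangle\le6\tau_j^2$ by Jensen's inequality. By (\ref{cond}) and $t\ge1$, we get $\E\big(|e_j\cdot(\nu-x)|\,\big|\,t,x\big)\le6\tau_j+1$. Adding $\E|e_j\cdot z|\le1$ proves (\ref{lin}).

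\medskip\noindent\emph{Step 2: the power is not underestimated.}
Define the discrepancy $S=|x|^2-m-|\nu|^2$ and put $X=\sqrt{m+|x|^2}$. We show that the positive part of $S$ satisfies
\begin{equation}\label{Splus}
 \E(S_+|x)\le5X .
\end{equation}
Let $u=1/(2X)\le1/2$ and $q=\sqrt{(1+u)/(1-u)}$. Then $1<q\le\sqrt3$ and $(q^2+1)/2=1/(1-u)$. Consider
\[
 \Lambda=\frac{\varphi_{(q^2+1)/2}(x-q\nu)}{\varphi_1(x-\nu)} .
\]
Because $q^2(t^2-1)/2+(q^2+1)/2=(q^2t^2+1)/2$, the integral of the numerator against the prior of $\nu$ given $t$ is $Z_{qt}(x)$. Therefore
\[
 \E(\Lambda|x)=\frac1Z\int_1^\infty Z_{qt}\,t^{-2}\,\rmd t=\frac qZ\int_q^\infty Z_t\,t^{-2}\,\rmd t\le\sqrt3 .
\]
On the other hand, $\log(1-u)\ge-u-u^2$ gives
\begin{align*}
 \log\Lambda&=\frac u2\big(|x|^2-|\nu|^2\big)-\big(1-\sqrt{1-u^2}\,\big)\,x\cdot\nu+\frac m2\log(1-u)\\
 &\ge\frac u2S-u^2|x||\nu|-\frac{mu^2}2 .
\end{align*}
If $S>0$, then $|\nu|\le|x|$. Using $\log\Lambda\le\Lambda/\rme$, we obtain $S_+\le2\Lambda/(\rme u)+2uX^2$. The posterior mean of the right-hand side is at most $2/u+2uX^2=5X$.

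\medskip\noindent\emph{Step 3: the mean discrepancy is a boundary term.}
From (\ref{cond}), $x=tb_k+r$, and $2v-1=t^2$,
\begin{equation}\label{score}
 \E(S|k,t,x)=\frac{2t\,b_k\cdot r}{v}+\frac{t^2}{v^2}\big(|r|^2-mv\big)
 =2t\,\partial_t\log\varphi_v(x-tb_k),
\end{equation}
where the derivative also acts on $v$. Averaging over $k$ gives $\E(S|t,x)=2t\,\partial_t\log Z_t$. Since $Z_t\le1$, integration by parts yields
\begin{equation}\label{boundary}
 \E(S|x)=\frac2Z\int_1^\infty\frac{\partial_tZ_t}{t}\,\rmd t=2-\frac{2Z_1}{Z}.
\end{equation}

\medskip\noindent\emph{Step 4: the boundary term is small.}
We bound from below the averages of the two terms in the middle of (\ref{score}), for $1\le t\le1+1/\sqrt m$.

The first term equals $2\sum_jk_jy_j$. For $k_j\ne0$, use (\ref{ratio}) with $s=-{\rm sign}(k_j)$ and put $\rho=\omega(k')/\omega(k)$. Since $\log\rho\le\tau_j^2-1+\rho\,\rme^{-\tau_j^2}$,
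\[
 {\rm sign}(k_j)\,y_j\ \ge\ 3\tau_j^2-\log\rho\ \ge\ 2\tau_j^2+1-\rho\,\rme^{-\tau_j^2}.
\]
Multiply by $|k_j|\omega(k)$ and sum over $k$. We have $|k_j|=|k'_j|+1$, and each $k'$ occurs once if $k_j'\ne0$ and twice if $k_j'=0$. Hence $\sum_k|k_j|\omega(k')\le\langle|k_j|\rangle+2$, and
$\langle k_jy_j\rangle\ge2\tau_j^2\langle|k_j|\rangle-2\rme^{-\tau_j^2}$. Summing over $j$,
\begin{equation}\label{first}
 \big\langle 2t\,b_k\cdot r/v\big\rangle\ \ge\ 4\langle p\rangle-4H .
\end{equation}

For the second term, let $\chi_k$ be the squared length of the projection of $z$ on the span of $b_k$ and of the true signal $\mu$. Since $r=z+\mu-tb_k$, we have $|r|^2\ge|z|^2-\chi_k$ for all $t$. The span has dimension at most two, so $\E\,\rme^{\chi_k/4}\le2$. Define
\[
 Y=4\log\sum_k\rme^{\chi_k/4-p(k)}\ \ge0 .
\]
Then $\chi_k\le Y+4p(k)$ for all $k$. Moreover,
\[
 \sum_k\rme^{-p(k)}=\prod_j\Big(1+\frac{2\rme^{-\tau_j^2}}{1-\rme^{-\tau_j^2}}\Big)\le\rme^{4H},
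\]
so Jensen's inequality gives $\E Y\le3+16H$. In the range considered, $t\le v$ and $m(v-1)\le2\sqrt m$. Therefore
\begin{equation}\label{second}
 \frac{t^2}{v^2}\big(|r|^2-mv\big)\ \ge\ -\big||z|^2-m\big|-2\sqrt m-Y-4p(k).
\end{equation}

When (\ref{first}) is added to the average of (\ref{second}), the terms in $\langle p\rangle$ cancel. What remains is
\[
 2t\,\partial_t\log Z_t\ge-G,\qquad G=4H+Y+\big||z|^2-m\big|+2\sqrt m .
\]
The variable $G$ does not depend on $t$, and $2/G\le1/\sqrt m$. On the interval $[1,1+2/G]$ we thus have $Z_t\ge Z_1/\rme$ and $t^{-2}\ge1/4$. It follows that $Z\ge Z_1/(2\rme G)$ and, by (\ref{boundary}), that $\E(S|x)\ge-12G$.

\medskip\noindent\emph{Step 5: conclusion.}
Since $|S|=2S_+-S$, steps 2 and 4 give $\E\big(|S|\,\big|\,x\big)\le10X+12G$. Now $\E_\mu X\le\sqrt{2m+|\mu|^2}$ and $\E_\mu G\le A(\sqrt m+H)$. Finally, $\E_\mu\big||x|^2-m-|\mu|^2\big|\le\sqrt{2m+4|\mu|^2}$, and (\ref{quad}) follows from the triangle inequality.
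\end{proof}

\section{Fixed-point prior}\label{fixed}
A posterior is accurate on average when the signal is drawn from the prior. A minimax inequality turns this into accuracy at every signal, for a suitable prior. Fixed-point arguments were used in a similar spirit by \citet{Mueller:2016}, to obtain priors whose credible sets have frequentist coverage.

We need the following case of the inequality of \citet{Fan:1972}. Let $\mathcal P$ be a non-empty compact convex subset of a Hausdorff topological vector space. If $f(\gamma,\gamma')$ is a real function on $\mathcal P\times\mathcal P$, continuous in $\gamma$ and affine in $\gamma'$, then some $\gamma^*\in\mathcal P$ satisfies $\sup_{\gamma'}f(\gamma^*,\gamma')\le\sup_\gamma f(\gamma,\gamma)$.

\begin{theorem}\label{T2}
For every reference set $C$ and every subspace $F\subset\R^m$,
\begin{equation}\label{fanbound}
 \Delta(C)\le2\dim F+2w(P_{F^\perp}C)+13\sqrt m .
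\end{equation}
\end{theorem}

\begin{proof}
The measurand $Q_c$ is the sum of its parts in $F$ and $F^\perp$. Under a product prior the posterior is a product, so the two parts can be treated separately. In each part, the symbols denote the corresponding components.

On $F$, take a centred normal prior. As its variance grows, $\nu$ converges in mean square, uniformly in $|\mu|\le\sqrt m$, to $\mu+z+\xi$, where $\xi$ is an independent copy of $z$. The error of the limit is
\[
 \E\big|\,|z+\xi|^2+2(\mu-c)\cdot(z+\xi)\big|\le2\dim F+4\sqrt{2m}.
\]
For a large enough variance, the error is therefore at most $2\dim F+6\sqrt m$.

On $F^\perp$, let $C'$ be the closure of $P_{F^\perp}C$. Let $\mathcal P$ be the set of probability measures on $(\B\cap F^\perp)\times C'$, which is compact and metrizable in the weak topology. For $\gamma\in\mathcal P$, let $R_\gamma$ be the error of the posterior whose prior is the first marginal of $\gamma$. Put $f(\gamma,\gamma')=\int R_\gamma\,\rmd\gamma'$, which is affine in $\gamma'$. For fixed $x,\mu,c$, the posterior mean of $|Q_c(\nu)-Q_c(\mu)|$ is a ratio of integrals of continuous functions, has a positive denominator, and is at most $4m$. By dominated convergence, $f$ is continuous in $\gamma$.

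To bound $f(\gamma,\gamma)$, draw $(\mu,c)$ from $\gamma$, then $z$ independently, then $\nu$ from the posterior. The pairs $(\nu,x)$ and $(\mu,x)$ have the same law. Comparing both $|\nu|^2$ and $|\mu|^2$ with $|x|^2-\dim F^\perp$ gives $\E\big||\nu|^2-|\mu|^2\big|\le2\sqrt{6m}$. For the same reason, $z'=x-\nu$ is standard normal, although it may depend on $c$. Hence
\[
 \E|c\cdot(\nu-\mu)|\le\E|c\cdot z|+\E|c\cdot z'|\le\sqrt m+w(C').
\]
By (\ref{split}), $f(\gamma,\gamma)\le2w(C')+7\sqrt m$. Fan's inequality, with point masses for $\gamma'$, gives the same bound for $R_{\gamma^*}(\mu,c)$ at every $\mu$ and $c$. Adding the two parts proves (\ref{fanbound}).
\end{proof}

\section{Paradox analyses}\label{analyses}

\subsection{Finite lists of references}

\subsubsection{Problem statement.}
Suppose that the signal is to be compared with the entries of a catalogue, known before the measurement. Let $\Delta(m,N)$ be the supremum of $\Delta(C)$ over the reference sets with at most $N$ points besides the origin. We seek its growth with $N$.

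\subsubsection{Proposed solution.}
\begin{theorem}\label{T3}
For all $m,N\ge1$,
\begin{equation}\label{order}
 a\ \le\ \frac{\Delta(m,N)}{\min\big\{m,\sqrt{m\log(\rme+N/\sqrt m)}\big\}}\ \le\ A .
\end{equation}
If $m\to\infty$, $\log N/\log m\to\infty$, and $\log N/m\to0$, then
\begin{equation}\label{exact}
 \Delta(m,N)=\big(1+o(1)\big)\sqrt{8m\log N}.
\end{equation}
The lower bounds hold for arbitrary rules as well as for posteriors.
\end{theorem}

The lower bounds come from signals that point towards one reference and are just too weak to be detected. A rule that is accurate for them must often lean towards many references when there is no signal, and it cannot do so without inflating the power.

\begin{lemma}\label{L1}
For every $\eta\in(0,1/4)$ there are $a_\eta\in(0,1/2)$ and $A_\eta\ge1$ with the following property. If $L=\log(N/\sqrt m)$ satisfies $A_\eta\le L\le a_\eta m$, then there is a reference set with at most $N$ non-zero points on which every rule has $D\ge(1-3\eta)\sqrt{8mL}$.
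\end{lemma}

\begin{proof}
Put
\[
 n=\lfloor N/2\rfloor,\qquad h=(1-\eta)\sqrt{2L},\qquad \ell=\Big\lfloor\frac{24\sqrt m}{\eta^3h}\Big\rfloor+1 .
\]
Then $n\ge N/3$, $\sqrt L\le h\le\sqrt m$, and $\ell\le25\sqrt m/(\eta^3h)$. Since $\log n\le L+\log m$ and $m\ge A_\eta$,
\[
 \ell\log n\le25\eta^{-3}\big(\sqrt{mL}+\sqrt m\log m\big)\le m/2 ,
\]
provided that $a_\eta$ is small and $A_\eta$ is large.

There are unit vectors $e_1,\dots,e_n$ such that the sum of any $\ell$ of them has length at most $2\sqrt\ell$. To find them, give them independent random entries $\pm1/\sqrt m$. If $\Sigma$ is a sum of $\ell$ random signs and $g$ is an independent standard normal variable, then
$\E\,\rme^{\Sigma^2/(4\ell)}=\E\,\rme^{g\Sigma/\sqrt{2\ell}}\le\E\,\rme^{g^2/4}=\sqrt2$.
By Markov's inequality, a given sum of $\ell$ vectors is too long with probability at most $(\sqrt2/\rme)^m<\rme^{-m/2}$. There are at most $n^\ell\le\rme^{m/2}$ such sums, so a good choice exists.

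Let $C$ consist of the origin and the points $\pm\sqrt m\,e_j$. Suppose that a rule has $D\le2(1-2\eta)h\sqrt m$. At the signal $\mu=he_j$, (\ref{two}) and the remark after it give
\[
 \E_\mu|e_j\cdot\nu-h|\le(1-2\eta)h,\qquad \E_\mu|\nu|^2\le h^2+D\le3h\sqrt m .
\]
By Markov's inequality, $e_j\cdot\nu<\eta h$ has probability at most $(1-2\eta)/(1-\eta)\le1-\eta$, and $|\nu|^2>6h\sqrt m/\eta$ has probability at most $\eta/2$. Hence the event
\[
 \cE_j=\big\{e_j\cdot\nu\ge\eta h,\ \ |\nu|^2\le6h\sqrt m/\eta\big\}
\]
satisfies $\Prob_{he_j}(\cE_j)\ge\eta/2$.

If $\ell$ of these events occurred together, we would have $\ell\eta h\le2\sqrt\ell\,|\nu|$ and thus $\ell\le24\sqrt m/(\eta^3h)$, which is false. So, at the signal $\mu=0$, some $j$ has
\[
 \Prob_0(\cE_j)\le\ell/n\le75\,\eta^{-3}h^{-1}\rme^{-L}\le\rme^{-L},
\]
for $A_\eta$ large. Under $\mu=he_j$, the log-likelihood ratio of $he_j$ to $0$ has mean $(1-\eta)^2L$ and variance $2(1-\eta)^2L$. By Chebyshev's inequality, it exceeds $(1-\eta)L$ with probability at most $2/(\eta^2L)$. Consequently,
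\[
 \frac\eta2\le\Prob_{he_j}(\cE_j)\le\frac2{\eta^2L}+\rme^{(1-\eta)L}\,\Prob_0(\cE_j)\le\frac2{\eta^2L}+\rme^{-\eta L},
\]
which is impossible for $A_\eta$ large. Therefore $D>2(1-2\eta)h\sqrt m\ge(1-3\eta)\sqrt{8mL}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For the upper bound in (\ref{order}), apply Theorem \ref{T1} to the directions of the non-zero references, with $\tau_j^2=\log(\rme+N/\sqrt m)$. Then $H\le\sqrt m$, and (\ref{split}) gives
\begin{equation}\label{allmu}
 R(\mu,c)\le A\big(\sqrt m+|\mu|\big)+16\,|c|\sqrt{\log(\rme+N/\sqrt m)}\qquad(c\in C).
\end{equation}
This inequality requires no bound on $|\mu|$ or $|c|$. The other term of the minimum comes from the point mass at the origin, which has $D\le3m$.

For the lower bound, fix $\eta=1/6$. If $L<A_\eta$ or $a_\eta m<A_\eta+1$, the denominator in (\ref{order}) is $O(\sqrt m)$, and (\ref{floor}) suffices. Otherwise, if $L\le a_\eta m$, apply Lemma \ref{L1}. If $L>a_\eta m$, apply it with the smaller number $\lfloor\sqrt m\,\rme^{a_\eta m}\rfloor$ in place of $N$.

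In the regime of (\ref{exact}), $L\sim\log N$ and Lemma \ref{L1} eventually applies for every $\eta$. The matching upper bound is Theorem \ref{T2} with $F=\{0\}$, which gives $\Delta(m,N)\le\sqrt{8m\log(2N)}+13\sqrt m$.
\end{proof}

\subsection{Arbitrary sets of references}

\subsubsection{Problem statement.}
Counting is too crude for a structured set. For instance, the prior of Mana and Palmisano is invariant under a common shift of the $\mu_i$, so it treats alike the infinitely many references with equal entries. We seek the geometric quantity that governs $\Delta(C)$ for each given $C$.

\subsubsection{Proposed solution.}
Theorem \ref{T2} offers two ways to pay for a set of references, by dimension and by width. Up to logarithmic factors, no rule does better than their best combination,
\begin{equation}
 U(C)=\sqrt m+\inf_F\big\{\dim F+w(P_{F^\perp}C)\big\},
\end{equation}
where $F$ ranges over the subspaces of $\R^m$.

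\begin{theorem}\label{T4}
{\rm(i)} For every reference set,
\[
 \frac{a\,U(C)}{\log^2(2m)}\le\Delta(C)\le13\,U(C).
\]
{\rm(ii)} Let $C_m\subset\R^m$ be reference sets. There are proper priors such that, for every $\delta>0$,
\begin{equation}\label{consistent}
 \lim_{m\to\infty}\ \sup_{\mu\in\B}\,\sup_{c\in C_m}\Prob_\mu\big(|\theta_c^2(\nu)-\theta_c^2(\mu)|>\delta\big)=0
\end{equation}
if and only if $w(C_m)=o(m)$.

The lower bound in {\rm(i)} and the necessity in {\rm(ii)} hold for arbitrary rules.
\end{theorem}

Both parts rest on the fact that an accurate rule forces the hull $K$ to have small covering numbers. Let $\cN(\epsilon)$ be the least number of closed balls of radius $\epsilon$, centred in $K$, that cover $K$. It equals one when $\epsilon\ge\sqrt m$.

\begin{lemma}\label{L2}
If a rule has worst-case error $D$ on $C$, then, for $0<\epsilon\le\sqrt m$,
\begin{equation}\label{entropy}
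 \log\cN(\epsilon)\le A\Big(D\log\frac{2\sqrt m}{\epsilon}+\frac{D^2}{\epsilon^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda>0$ and $\mu\in\lambda K\cap\B$, then (\ref{two}) gives
\begin{equation}\label{risk}
 \E_\mu|\nu-\mu|^2=\E_\mu\big(|\nu|^2-|\mu|^2\big)-2\,\E_\mu\,\mu\cdot(\nu-\mu)\le(1+2\lambda)D .
\end{equation}
Let $M=M(\epsilon)$ be the largest number of points of $K$ that have lengths at most $2\epsilon$ and mutual distances at least $\epsilon$. Comparing volumes, $M\le5^m$. Suppose that $M\ge4$ and multiply these points by $\lambda=\sqrt{\log M}/(3\epsilon)$. The resulting signals $\mu^{(1)},\dots,\mu^{(M)}$ have lengths at most $\frac23\sqrt{\log M}\le\sqrt m$.

Draw one of them uniformly. By Fano's inequality [\citealp{Cover:2006}], any guess of it based on $x$ is wrong with probability at least
\[
 1-\frac{\max_i|\mu^{(i)}|^2/2+\log2}{\log M}\ge1-\frac29-\frac12>\frac14 .
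\]
Take as the guess the signal nearest to $\nu$. When it is wrong, $|\nu-\mu|\ge\lambda\epsilon/2$. Hence (\ref{risk}) implies $\log M\le144(1+2\lambda)D$, from which
\begin{equation}\label{local}
 \log M(\epsilon)\le288D+(96D/\epsilon)^2 .
\end{equation}
By (\ref{floor}), this also holds when $M<4$.

For $c\in K$, take a maximal $\epsilon$-separated set among the points of $K$ within $2\epsilon$ of $c$. The map $y\mapsto(y-c)/2$ sends it into $K$ and shows that it has at most $M(\epsilon/2)$ points. Thus $\cN(\epsilon)\le\cN(2\epsilon)M(\epsilon/2)$. Iterating $\lceil\log_2(\sqrt m/\epsilon)\rceil$ times and summing (\ref{local}) proves (\ref{entropy}).
\end{proof}

We also use the following theorem of \citet{Figiel:1979} and Pisier [see \citealp{Pisier:1989}, chapters 2 and 3]. Every symmetric convex body in $\R^n$ can be written as $TK_0$, where $T$ is an invertible linear map and the body $K_0$, with its norm $\|\cdot\|_{K_0}$, satisfies
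\begin{equation}\label{MM}
 w(K_0)\,\E\|z\|_{K_0}\le An\log(2n).
\end{equation}
By polar decomposition, $T$ can be taken symmetric and positive definite. The repeated halving of the dimension used below is a standard device of the same theory.

\begin{proof}[Proof of Theorem \ref{T4}]
(i) The upper bound is Theorem \ref{T2}. For the lower bound, take a rule with a finite worst-case error $D$. Let $V$ be a subspace of the span of $K$, of dimension $n\ge A_2D\log(2m)$, and put $\epsilon=A_1D/\sqrt n$. By (\ref{floor}) and (\ref{entropy}), the absolute constants $A_1$ and $A_2$ can be fixed so that $n\ge2$, $\epsilon\ge1$, and $\log\cN(\epsilon)\le n/2$. We claim that $V$ has a subspace $W$ of dimension $d=\lceil n/2\rceil$ such that
\begin{equation}\label{halve}
 w\big((P_V-P_W)K\big)\le AD\log(2m).
\end{equation}

Work in $V$ and write $P_VK=TK_0$ as in (\ref{MM}). Let $W$ be spanned by eigenvectors for the $d$ largest eigenvalues of $T$, and let $s$ be the least of these eigenvalues. By (\ref{contract}),
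\begin{equation}\label{both}
 w\big((P_V-P_W)K\big)\le s\,w(K_0),\qquad \E\|P_Wz\|_{P_VK}\le\E\|z\|_{K_0}/s .
\end{equation}
Put $\lambda=2\,\E\|z\|_{K_0}/s$. By Markov's inequality, the set $W\cap\lambda P_VK$ has standard Gaussian measure at least $1/2$ in $W$. It is covered by $\cN(\epsilon)\le\rme^d$ balls of $W$ of radius $\lambda\epsilon$. The unit ball of $W$ has volume at most $(2\pi\rme/d)^{d/2}$, so each of these balls has Gaussian measure at most $(\lambda\epsilon\sqrt{\rme/d})^d$. It follows that $\lambda\epsilon\ge a\sqrt n$, that is,
\[
 s\le A\epsilon\,\E\|z\|_{K_0}/\sqrt n .
\]
With (\ref{MM}) and (\ref{both}), the width in (\ref{halve}) is at most $A\epsilon\sqrt n\log(2n)$, which proves the claim.

Start from the span of $K$ and replace $V$ by $W$ until the dimension is below $A_2D\log(2m)$. This takes at most $\lceil\log_2m\rceil$ steps and ends with a subspace $F$. On $K$, the projection $P_{F^\perp}$ is the sum of the differences $P_V-P_W$. Since the width is subadditive, $w(P_{F^\perp}C)\le AD\log^2(2m)$. Together with (\ref{floor}), this gives $U(C)\le AD\log^2(2m)$.

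\medskip
(ii) If $w(C_m)=o(m)$, Theorem \ref{T2} gives $\Delta(C_m)=o(m)$, and (\ref{consistent}) follows from Markov's inequality.

For the converse, let $0<\delta\le1$. Approximating each reference by the centre of a covering ball gives
$w(C)\le\delta m+\sqrt{2m\log[2\cN(\delta\sqrt m)]}$.
By (\ref{entropy}) and (\ref{floor}), every rule therefore satisfies
\begin{equation}\label{width}
 \frac{w(C)}m\le\delta+A\sqrt{\frac Dm\log\frac2\delta+\frac{D^2}{\delta^2m^2}} .
\end{equation}
Suppose that some rules satisfy (\ref{consistent}). The case $c=0$ shows that the event $|\nu|>2\sqrt m$ has a uniformly vanishing probability. Replace $\nu$ by zero on this event. The new rules still satisfy (\ref{consistent}), and $|Q_c(\nu)-Q_c(\mu)|\le9m$ for them, so their worst-case error is $o(m)$. By (\ref{width}), $\limsup w(C_m)/m\le\delta$ for every $\delta$.
\end{proof}

\subsection{Exchangeable priors}

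\subsubsection{Problem statement.}
The hierarchical prior of Mana and Palmisano is invariant under permutations of the $\mu_i$. So are the version with uniform distributions on an unknown interval, which they leave unexamined, and the spherical priors of \citet{Berger:2015}. One may ask whether a richer hierarchy of the same kind, possibly a nonparametric one, could replace (\ref{prior}).

\subsubsection{Proposed solution.}
It cannot, because a symmetric prior that serves one reference must serve its whole orbit.

\begin{corollary}
Let $m$ be even and $c=(1,-1,\dots,1,-1)$. Every permutation-invariant prior with proper posteriors satisfies
\[
 \sup_{\mu\in\B}\E_\mu\big|\theta_c^2(\nu)-\theta_c^2(\mu)\big|\ge a .
\]
In contrast, the prior (\ref{prior}) with $n=1$, $e_1=c/\sqrt m$, and $\tau_1=1$ has an error of at most $A/\sqrt m$ on $\B$ for both $\theta^2$ and $\theta_c^2$.
\end{corollary}

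\begin{proof}
By invariance, $D=\sup_{\mu\in\B}R(\mu,c)$ does not change when the entries of $c$ are permuted. One such permutation is $-c$. By (\ref{split}), $R$ is convex in the reference, so $R(\mu,0)\le D$ too. Hence $D$ is the worst-case error on the set $C$ made of the origin and the permutations of $c$. Exchanging entries within consecutive pairs shows that
\[
 w(C)\ge\frac m2\,\E|z_1-z_2|=\frac m{\sqrt\pi}.
\]
Then (\ref{width}) with $\delta=1/4$ gives $D\ge am$. The last statement follows from Theorem \ref{T1} and (\ref{split}).
\end{proof}

\section{Conclusions}
The Stein paradox can be removed by one prior for many measurands, but not for all. For signals and references whose mean power does not exceed the noise variance, with the origin among the references, we found that
\begin{itemize}
 \item any $O(\sqrt m)$ references can be served by one explicit proper prior, with the same order of worst-case error as priors tailored to each of them, and this number cannot be increased in order;
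 \item for the least favourable longer lists, the error grows by the factor $\sqrt{\log(\rme+N/\sqrt m)}$, until it is again of the order of the original paradox when $\log N$ is of order $m$;
 \item a sequence of reference sets can be served consistently if and only if its Gaussian width is $o(m)$;
 \item exchangeable hierarchies, however rich, already fail on the alternating reference.
\end{itemize}
Our priors are not derived from the Jeffreys rule, and they depend on the declared set of references. Some dependence is unavoidable, because the whole ball $\B$ has a width of order $m$. We have not determined the exact constant when $N$ is a power of $m$, nor how much of the factor $\log^2(2m)$ in Theorem \ref{T4} is needed.

\end{document}
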